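# Fourth-Order Data Classification with the Relaxed Variable Kernel Model: The Exponent Is Two in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed variable kernel classifier of Oyang et al. places a Gaussian kernel on each training instance. The width $\sigma$ comes from a nearest neighbor distance within the instance's class, and the kernel is divided by $\sigma^\alpha$, where the free exponent $\alpha$ replaces the dimension. This paper determines the best exponent. We consider two classes on an unknown compact smooth manifold of dimension $d$, with four times differentiable densities that are bounded below and satisfy a margin condition. Errors are counted away from the boundary of the manifold. Under standard conditions on the widths, the best worst-case regret of every fixed $\alpha\neq2$ has order $n^{-4/(d+4)}$. For $\alpha=2$ it has the minimax order $n^{-8/(d+8)}$ when $d\le8$, and order $n^{-4/d}$ when $d>8$. Rescaling the widths at the query instance restores the minimax rate in every dimension. All weights remain nonnegative, and neither the dimension nor the curvature is estimated. We also prove that, among idealized scores built from distances and nearest neighbor widths, only the relaxed model with $\alpha=2$ has fourth-order bias in all dimensions at once, and that no nonzero score of this kind has higher order in all dimensions.

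**Keywords:** variable kernel density estimation, data classification, nearest neighbors, minimax rate, manifold, bias reduction.

## I. INTRODUCTION

Variable kernel estimators adapt the width of each kernel to the spacing of the data around it [5]. Oyang et al. [20, 21] turned this idea into a classifier that is trained one class at a time and needs no numerical optimization. Let $S_0$ and $S_1$ be the training instances of two classes in $\mathbb R^m$, with $n$ instances in total. A query instance $v$ is assigned to the class with the larger score

$$L_j(v)=\sum_{s_i\in S_j}\frac1{\sigma_i^{\alpha}}\exp\Big(-\frac{\|v-s_i\|^2}{2\sigma_i^2}\Big),\qquad \sigma_i=\beta R_k(s_i),\tag{1}$$

where

1) $R_k(s_i)$ is the distance from $s_i$ to its $k$-th nearest neighbor of the same class;
2) $\beta>0$ is the smoothing parameter;
3) $\alpha>0$ is the exponent of the relaxed model.

Up to a rescaling of $\beta$, this is the rule of [21] with $m$ replaced by $\alpha$ in the pilot estimate, as in its experiments. Those experiments also average the first $k$ neighbor distances, while we analyze the $k$-th distance.

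The conventional choice is $\alpha=m$. The relaxed model was introduced to overcome the slow convergence of that choice in high dimensions. The theory in [21] shows that some $\alpha$ near $m$ removes the bias at a given point. That value depends on the unknown density, so the result gives no rate for a classifier. The experiments point elsewhere. On seven benchmark data sets with dimensions from 4 to 36, the selected exponents were $4,1,1,1.4,2.1,2,3$, and the accuracy was comparable to that of a Gaussian support vector machine.

This paper shows that the asymptotically best exponent is two, whatever the dimension. Suppose that a class has density $f$ on a $d$-dimensional manifold and that the typical width is $h$. Apart from a common factor and the error of the neighbor distances, its expected score is

$$f^{\alpha/d}+\frac{h^2}{2}\Big(\Delta f^{(\alpha-2)/d}+\kappa\, f^{(\alpha-2)/d}\Big)+O(h^4),\tag{2}$$

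where $\Delta$ is the Laplacian and $\kappa$ depends only on the curvature. The leading term is not the density, but it is an increasing function of the density, which suffices for classification. At $\alpha=2$ the second term equals $h^2\kappa/2$ for both classes and drops out of the comparison.

TABLE 1 summarizes the consequences under the assumptions of Section III.

**TABLE 1. ORDER OF THE BEST WORST-CASE REGRET FOR FOUR TIMES DIFFERENTIABLE DENSITIES.**

| Classifier | $d\le 8$ | $d>8$ |
|---|---|---|
| Equation (1), any fixed $\alpha\ne2$ | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |
| Equation (1), $\alpha=2$ | $n^{-8/(d+8)}$ | $n^{-4/d}$ |
| $\alpha=2$ with equalized widths (Section IV) | $n^{-8/(d+8)}$ | $n^{-8/(d+8)}$ |
| Best of all classifiers | $n^{-8/(d+8)}$ | $n^{-8/(d+8)}$ |

Section II reviews earlier work. Section III gives the rates of classifier (1) and shows that its form is forced. Section IV presents the equalized rule, and Section V concludes. The longer proofs are in the appendices.

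## II. RELATED WORKS

Two lines of work lead to these results. The first concerns variable widths in density estimation. Abramson [1] found that widths proportional to $f^{-1/2}$ remove the second-order bias. General expansions are given in [9, 12], and estimated widths are treated in [8]. The nearest neighbor widths of Breiman et al. [5] are proportional to $f^{-1/d}$, so they obey Abramson's law only in the plane. Low-density regions can destroy the improvement [24], which is why we assume a lower bound on the densities. Variable-width expansions on manifolds appear in the study of graph Laplacians [3].

The cancellation in (2) descends from Abramson's. In flat space and with exact widths, the score with $\alpha=2$ is his estimator applied to the function $f^{2/d}$. What we add is that nearest neighbor widths perform this transformation without knowledge of $d$, and that the curvature term cancels between the classes. We also determine the price of computing the widths from the same sample, and prove that no other score of this type has the property in all dimensions.

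The second line concerns rates of classification. Marron [15] and Mammen and Tsybakov [14] established minimax bounds, and Hall and Kang [10] analyzed fixed-width kernel classifiers. Samworth [22] found the optimal nonnegative weights on the ranks of the neighbors, and the resulting regret has order $n^{-4/(d+4)}$ in general. Choosing the number of neighbors locally improves the behavior in the tails at the same rate [7].

Faster rates are available from signed weights that depend on $d$ [22], from extrapolation over several neighborhood sizes [19], and from local polynomials [2], which also adapt to manifolds [4]. Multiplicative correction [11] is another route to smaller bias in density estimation. Thus the rate $n^{-8/(d+8)}$ is itself known. To our knowledge, it has not been established before for a nearest neighbor vote with nonnegative weights on a manifold of unknown dimension, and no optimality theory was available for classifier (1).

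## III. THE EXPONENT OF THE RELAXED MODEL

Let $M\subset\mathbb R^m$ be a compact smooth submanifold of dimension $d\ge1$, possibly with smooth boundary. The case $d=m$ is allowed. Let $\Omega\subset M$ be a closed set that has nonempty interior in $M$ and does not meet the boundary. If $M$ has no boundary, one may take $\Omega=M$. Integrals are taken with respect to volume on $M$.

The $n$ labeled instances are independent and identically distributed. Let $f_j$ be the density of class $j$ multiplied by its prior probability, so that $\int_M(f_0+f_1)=1$. For $2<\gamma\le4$, let $\mathcal F_\gamma$ be the set of pairs with

$$f_j\ge 1/C_0,\qquad \|f_j\|_{C^\gamma}\le C_0,\qquad \operatorname{vol}\{v\in\Omega:|f_1(v)-f_0(v)|\le t\}\le C_0t\quad(t>0).\tag{3}$$

Here $C^\gamma$ is the Hölder space; for integer $\gamma$, the derivatives of order $\gamma-1$ are Lipschitz. The last condition is the margin condition. It holds for some $C_0$ whenever $f_1-f_0$ has nonzero gradient on the decision boundary. The regret of a classifier is its excess error on $\Omega$:

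$$\mathcal R=E\int_\Omega|f_1-f_0|\;1\{\text{the prediction differs from the Bayes prediction}\}.$$

Ties go to class 0. A neighbor distance that does not exist is infinite, and a kernel that uses it contributes zero.

Put

$$r=(k/n)^{1/d},\qquad h=\beta r .$$

These are the orders of the neighbor distances and of the widths. Fix $\beta_0>0$. A sequence of parameters $(k,\beta)$ is *admissible* if

$$k>8\alpha,\qquad \beta\ge\beta_0,\qquad h\to0,\qquad nh^d\to\infty .$$

The number $k$ may stay fixed or grow. Positive constants $c,C$ may depend on $M,\Omega,\alpha,\gamma,\beta_0,C_0$, and may change from line to line. All bounds are for sufficiently large $n$.

The first theorem gives the gain at $\alpha=2$.

**Theorem 1.** For every $\alpha>0$ and all admissible parameters, classifier (1) satisfies

$$\sup_{\mathcal F_\gamma}\mathcal R\le C\Big(h^4+\frac1{nh^d}\Big).$$

If $\alpha=2$, then

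$$\sup_{\mathcal F_\gamma}\mathcal R\le C\Big(h^{2\gamma}+r^4+\frac1{nh^d}\Big).$$

In particular, $\alpha=2$, any fixed $k\ge17$, and $h\asymp n^{-1/(2\gamma+d)}$ give regret $O(n^{-2\gamma/(2\gamma+d)}+n^{-4/d})$.

**Proof.** See Appendix A. $\square$

The next theorem shows that no admissible tuning rescues another exponent, and that the term $r^4$ cannot be removed.

**Theorem 2.** Fix $M$, $\Omega$ and $\alpha>0$. There is a single pair of $C^\infty$ densities, belonging to $\mathcal F_4$ for a suitable $C_0$, at which classifier (1) satisfies the following for all admissible parameters.

1) If $\alpha\ne2$, then
$$\mathcal R\ge c\Big(h^4+\frac1{nh^d}\Big)\ge c\,n^{-4/(d+4)}.$$

2) If $\alpha=2$ and $d\ge3$, then
$$\mathcal R\ge c\Big(h^8+r^4+\frac1{nh^d}\Big)\ge c\big(n^{-8/(d+8)}+n^{-4/d}\big).$$

**Proof.** See Appendix B. $\square$

For comparison we need the minimax bound for our class. Its proof is the standard construction [14, 15].

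**Theorem 3.** If $C_0$ is large enough, every classifier has $\sup_{\mathcal F_\gamma}\mathcal R\ge c\,n^{-2\gamma/(2\gamma+d)}$.

**Proof.** Choose a smooth $g$ with $|g|\le1/2$ that has zero as a regular value and vanishes at an interior point of $\Omega$. Near that point take coordinates $z$ with $z_1=g$. Let $\delta=n^{-1/(2\gamma+d)}$, and let $\psi$ be a smooth bump equal to one near the origin. Place $\asymp\delta^{1-d}$ centers $z^{(l)}$ on $\{z_1=0\}$ so that the bumps below have disjoint supports. For signs $\xi_l$, set

$$g_\xi=g+\delta^\gamma\sum_l\xi_l\,\psi\big((z-z^{(l)})/\delta\big),\qquad f_1=\frac{1+g_\xi}{2\operatorname{vol}M},\qquad f_0=\frac{1-g_\xi}{2\operatorname{vol}M}.$$

The perturbation is bounded in $C^\gamma$ and its gradient tends to zero, so (3) holds. Changing one sign gives Kullback–Leibler divergence $O(n\delta^{2\gamma+d})=O(1)$ between the samples. It also reverses the Bayes prediction on a set of volume $\asymp\delta^{d-1+\gamma}$, on which $|g_\xi|\ge c\delta^\gamma$ for both signs. Assouad's lemma [25] gives regret at least $c\,\delta^{1-d}\delta^{d-1+2\gamma}=c\,\delta^{2\gamma}$. $\square$

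Thus classifier (1) with $\alpha=2$ is minimax optimal whenever $\gamma(d-4)\le2d$. This covers all $2<\gamma\le4$ when $d\le8$.

One may ask whether some other dependence on the neighbor distance would do as well. Let an instance at distance $ht$ from the query contribute $\Psi(t,\rho)$, where $\rho$ is its normalized neighbor distance. We allow any smooth real function $\Psi$ on $[0,\infty)\times(0,\infty)$ whose $\rho$-derivatives of all orders, including order zero, decay exponentially in $t$, locally uniformly in $\rho$. Replacing $\rho$ by its limit $f^{-1/d}$ gives the idealized score

$$T_hf(v)=h^{-d}\int_{\mathbb R^d}f(y)\,\Psi\big(\|v-y\|/h,\ f(y)^{-1/d}\big)\,dy .$$

Here $f$ is smooth, positive, and constant outside a compact set. We say that $\Psi$ has *order $p$ in dimension $d$* if $T_hf_1(v)-T_hf_0(v)=O(h^p)$ whenever $f_1(v)=f_0(v)$.

**Theorem 4.** The function $\Psi$ has order four in every dimension if and only if

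$$\Psi(t,\rho)=\rho^{-2}K(t/\rho)$$

for some function $K$. No nonzero $\Psi$ has order greater than four in every dimension.

**Proof.** Write $\rho=f^{-1/d}$, and let $\omega$ be the volume of the unit ball in $\mathbb R^d$. Substitute $y=v+h\zeta$ and expand $\rho(y)^{-d}\Psi(\|\zeta\|,\rho(y))$ in $y$ about $v$, holding $\|\zeta\|$ fixed. Odd terms integrate to zero, and we obtain

$$T_hf=A_0(\rho)+\frac{h^2}{2d}\Delta\big[A_2(\rho)\big]+\frac{h^4}{8d(d+2)}\Delta^2\big[A_4(\rho)\big]+O(h^6),$$

where

$$A_l(\rho)=d\,\omega\,\rho^{l}\int_0^\infty t^{d+l-1}\Psi(t\rho,\rho)\,dt .$$

We can change $\Delta\rho(v)$ freely while keeping the value and gradient of $\rho$ at $v$. Hence order four in dimension $d$ is equivalent to $A_2$ being constant. This holds for every $d$ exactly when

$$\int_0^\infty t^{d+1}\big[\rho^2\Psi(t\rho,\rho)-\Psi(t,1)\big]\,dt=0\qquad\text{for all }d\ge1,\ \rho>0 .$$

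A continuous, exponentially decaying function with all these moments zero vanishes, by analyticity and uniqueness of the Laplace transform. This proves the first claim with $K=\Psi(\cdot,1)$.

For such a $\Psi$, we have $A_4(\rho)=d\,\omega\rho^2\int_0^\infty t^{d+3}K(t)\,dt$. Varying $\Delta^2\rho(v)$ shows that order greater than four forces $A_4$ to be constant. If this holds for every $d$, the moments of $K$ of order at least four all vanish, and so $K=0$. $\square$

## IV. AN IMPLEMENTATION THAT IS OPTIMAL IN EVERY DIMENSION

The term $r^4$ arises because neighbor distances have a relative bias of order $r^2$. This bias varies smoothly in space, so its leading effect can be removed at the query.

Let $R^{(j)}(v)$ be the distance from $v$ to its $k$-th nearest instance of class $j$. The *equalized classifier* uses equation (1) with $\alpha=2$ and

$$\sigma_i=R_k(s_i)\left(\frac{R^{(1-j)}(v)}{R^{(j)}(v)}\right)^{1/2}\qquad(s_i\in S_j).\tag{4}$$

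In words, the widths of each class are multiplied by one constant, chosen so that the two classes have the same width at $v$. Training still consists of neighbor searches within each class. Prediction needs two further neighbor searches. The only parameter is $k$.

**Theorem 5.** Let $d\ge1$ and $2<\gamma\le4$. If $k\to\infty$ and $k/n\to0$, the equalized classifier satisfies

$$\sup_{\mathcal F_\gamma}\mathcal R\le C\big((k/n)^{2\gamma/d}+1/k\big).$$

With $k\asymp n^{2\gamma/(2\gamma+d)}$, it attains the minimax rate $n^{-2\gamma/(2\gamma+d)}$.

**Proof.** See Appendix C. $\square$

The best $k$ depends on $d$ and $\gamma$, but it can often be chosen from the data.

**Corollary 6.** Suppose that $M$ has no boundary, $\Omega=M$, and $d>\gamma$. Train the equalized classifier on half of the sample for each $k=2^l\le n$, and select the $k$ with the fewest errors on the other half. The resulting classifier uses neither $d$ nor $\gamma$ and attains the minimax rate.

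**Proof.** By (3), a fixed classifier with excess error $x$ disagrees with the Bayes rule with probability at most $C\sqrt x$. Bernstein's inequality and a union bound over the $O(\log n)$ candidates give the usual hold-out bound [16]:

$$\mathcal R\le C\min_k\mathcal R_k+C(\log\log n/n)^{2/3},$$

where $\mathcal R_k$ is the regret of candidate $k$. Since $d>\gamma$, we have $2\gamma/(2\gamma+d)<2/3$, and Theorem 5 applies. $\square$

## V. CONCLUSION

Under the assumptions of Section III, the exponent of the relaxed model should not follow the dimension. The value two removes the second-order bias from the comparison of the classes on every smooth manifold, and every other fixed value loses a power of $n$. The resulting rule is minimax optimal for smoothness between two and four when $d\le8$. With equalized widths it is optimal for all $d$. Among the idealized scores of Theorem 4, no other form has fourth-order bias in all dimensions.

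The rates still depend on the intrinsic dimension, as Theorem 3 shows they must. They are consistent with the small exponents selected in [21], but we report no experiments and make no claim about those particular data sets. Densities that approach zero, and errors at the boundary of the support, remain to be studied.

## APPENDIX A

**Proof of Theorem 1.** We first record the geometry and the law of the neighbor distances. We then compute the mean of a score and bound its fluctuation.

*Geometry.* Near an interior point $v$, write $M$ as the graph of $x\mapsto B(x)x$ over its tangent space, with $B$ smooth and $B(0)=0$. The coordinates

$$z=(I+B^{\mathsf T}B)^{1/2}x=x+O(\|x\|^3)$$

satisfy $\|z\|=\|y-v\|$ for the corresponding point $y\in M$. The volume element is $J(z)\,dz$, with $J(0)=1$ and $\nabla J(0)=0$.

These charts have a common radius and uniformly bounded derivatives for $v$ in a closed neighborhood $\Omega'$ of $\Omega$. Locally they can be chosen smoothly in $v$. We write $\Delta$ for the Laplacian in $z$ at $0$. On functions on $M$ it agrees with the Laplace–Beltrami operator. The function $\kappa(v)=\Delta J$ is smooth.

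For all $y\in M$ and small $0\le t<t'$,

$$\operatorname{vol}\{x\in M:t<\|x-y\|\le t'\}\asymp t'^{\,d}-t^d .\tag{5}$$

Near the boundary, this follows by extending $M$ slightly and using the interior cone condition.

Fix $v\in\Omega$ and define

$$w(y,\sigma)=\sigma^{-\alpha}e^{-\|v-y\|^2/2\sigma^2},\qquad \dot w=\sigma\partial_\sigma w,\qquad \ddot w=\sigma\partial_\sigma\dot w,\qquad \chi(y)=(1+\|v-y\|/h)^{-d-1}.$$

Then $\int_M\chi\le Ch^d$. With $t=\sigma/h$,

$$w+|\dot w|+|\ddot w|\le C\sigma^{-\alpha}e^{-\|v-y\|^2/4\sigma^2}\le Ch^{-\alpha}t^{-\alpha}(1+t)^{d+1}\chi(y).\tag{6}$$

*Neighbor distances.* Let $f$ be bounded above and below, and put $\rho=f^{-1/d}$. Let $q(y,u)$ be the least radius of a closed ball about $y$ with $f$-mass at least $u$, or $\infty$ if there is none. Whenever it is finite, $q(y,u)\asymp u^{1/d}$. By (5), for a small constant $u_0$,

$$\log\frac{q(y,u')}{q(y,u)}\le C\log\frac{u'}u\qquad(0<u<u'\le u_0).\tag{7}$$

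If $f\in C^\gamma$ and $y\in\Omega'$, Taylor's formula shows that a ball of radius $t$ has mass

$$\omega t^d\Big\{f+\frac{t^2}{2(d+2)}(\Delta f+\kappa f)+O(t^\gamma)\Big\}.$$

Put $a=(u/\omega)^{1/d}$. Inverting this relation gives, for $u\le u_0$,

$$q(y,u)=a\rho(y)\{1-a^2b(y)+O(a^\gamma)\},\qquad b=\frac{\rho^2}{2d(d+2)}\Big(\frac{\Delta f}{f}+\kappa\Big).\tag{8}$$

Given that $s_i=y$ has class $j$, its $k$-th and $(k+1)$-th neighbor distances are distributed as $q(y,U)$ and $q(y,U')$ for $f=f_j$. Here $U<U'$ are the corresponding order statistics of $n-1$ uniform variables. Put $T=(nU/k)^{1/d}$ and $T'=(nU'/k)^{1/d}$. The beta distribution gives the following facts.

1) The variables $T,T'$ have bounded positive moments of every order.
2) For each fixed $p>0$, the moment $E(nU/k)^{-p}$ is bounded over integers $k>p$.
3) The variable $k\log(U'/U)$ is standard exponential.
4) $P(U'>u_0/2)\le e^{-cn}$, because $k/n\to0$.

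**Lemma 1.** Let $p>0$, and let $\rho\in C^p(M)$ be bounded above and below. For all $\tau>0$,

$$\int_M\rho(y)^{-d}w(y,\tau\rho(y))\,dy=(2\pi)^{d/2}\tau^{d-\alpha}\Big\{\sum_{0\le 2l<p}\frac{\tau^{2l}}{2^ll!}\Delta^l\big(J\rho^{2l-\alpha}\big)+O(\tau^p)\Big\}.$$

**Proof.** The statement is trivial for $\tau\ge1$. For $\tau<1$, the region outside the chart contributes $O(\tau^{-\alpha}e^{-c/\tau^2})$.

Let $\phi_t$ be the $N(0,t^2I)$ density on $\mathbb R^d$. The substitution $z=\tau\zeta$ turns the remaining integral into

$$(2\pi)^{d/2}\tau^{d-\alpha}\int G(\tau\zeta,\zeta)\,d\zeta,\qquad G(z,\zeta)=J(z)\rho(z)^{-\alpha}\phi_{\rho(z)}(\zeta).$$

Since $\|G(\cdot,\zeta)\|_{C^p}\le Ce^{-c\|\zeta\|^2}$, Taylor expansion in the first argument leaves an integrated remainder $O(\tau^p)$. The integrals of the Taylor terms may be extended to $\mathbb R^d$ at an exponentially small cost. For a multi-index $\nu$,

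$$\int\zeta^\nu\,\partial_z^\nu G(0,\zeta)\,d\zeta=\partial^\nu\big(J\rho^{|\nu|-\alpha}\big)(0)\int\zeta^\nu\phi_1(\zeta)\,d\zeta .$$

Odd terms vanish. The terms with $|\nu|=2l$, divided by $\nu!$, sum to $\Delta^l(J\rho^{2l-\alpha})/(2^ll!)$. $\square$

*The mean.* We have $EL_j(v)=\mu(f_j)$, where

$$\mu(f)=n\int_Mf(y)\,E\,w\big(y,\beta q(y,U)\big)\,dy .$$

Put $a=(U/\omega)^{1/d}$ and $\tau=\beta a$, and define

$$Z=n(2\pi)^{d/2}E\tau^{d-\alpha}\asymp nh^{d-\alpha},\qquad H_l=\frac{E\tau^{d-\alpha+2l}}{E\tau^{d-\alpha}}\asymp h^{2l}.$$

These quantities are the same for both classes.

**Lemma 2.** If $f\in C^\gamma$ is bounded above and below, then uniformly for $v\in\Omega$,

$$\frac{\mu(f)}Z=f^{\alpha/d}+\frac{H_1}2\Delta(J\rho^{2-\alpha})+O(h^\gamma+r^2).\tag{9}$$

If $f\in C^6$, then

$$\frac{\mu(f)}Z=f^{\alpha/d}+\frac{H_1}2\Delta(J\rho^{2-\alpha})+\frac{H_2}8\Delta^2(J\rho^{4-\alpha})+(\alpha-d)\frac{H_1}{\beta^2}\rho^{-\alpha}b+O(h^6+r^2h).\tag{10}$$

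**Proof.** Take $p=\gamma$ for (9) and $p=6$ for (10), and condition on $U$. If $U>u_0$, then $\tau\ge c$, and every term under consideration is $O(\tau^{d-\alpha+p})$. The region $y\notin\Omega'$ also contributes $O(\tau^{d-\alpha+p})$.

In the remaining case, (6) and (8) show that replacing $\beta q(y,U)$ by $\tau\rho(y)$ changes $\int fw$ by $O(a^2\tau^{d-\alpha})$. Lemma 1 and expectation over $U$ give (9).

For (10), use (8) with $\gamma=4$. The change is

$$-a^2\int f(y)b(y)\,\dot w(y,\tau\rho(y))\,dy+O(a^4\tau^{d-\alpha}).$$

Freezing $f,b,\rho,J$ at $v$ changes the integral by $O(\tau^{d-\alpha+1})$. The frozen integral is $(d-\alpha)(2\pi)^{d/2}\tau^{d-\alpha}\rho^{-\alpha}b$, because $\int_{\mathbb R^d}w=(2\pi)^{d/2}\sigma^{d-\alpha}$. Taking expectations gives (10). $\square$

*The fluctuation.* We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Lemma 3.** Let $p\ge1$. If $\Theta_i\ge0$ and $E[\Theta_i^{2p}\mid s_i]\le C$, then $\|\sum_i\chi(s_i)\Theta_i\|_p\le Cnh^d$. The $\Theta_i$ may be dependent.

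**Proof.** Put $A=\sum_i\chi(s_i)$ and $A'=\sum_i\chi(s_i)\Theta_i^{2p}$. The sum $A$ has independent terms in $[0,1]$, and $nh^d\to\infty$. Hence each of its moment norms is $O(nh^d)$. Also $EA'\le Cnh^d$. By Hölder's inequality, $(\sum_i\chi(s_i)\Theta_i)^p\le A^{p-1/2}A'^{1/2}$. The Cauchy–Schwarz inequality finishes the proof. $\square$

**Lemma 4.** If $f_0,f_1$ are bounded above and below, then

$$\|L_j(v)-EL_j(v)\|_4\le CZ(nh^d)^{-1/2}.$$

**Proof.** Let $\xi_l$ be the change in $L_j$ when instance $l$ is deleted, and let $E_l$ denote expectation given the first $l$ labeled instances. The martingale differences of $L_j$ are $E_l\xi_l-E_{l-1}\xi_l$. Burkholder's inequality and the dual form of Doob's inequality [6] therefore give

$$\|L_j-EL_j\|_4\le C\Big\|\sum_l\xi_l^2\Big\|_2^{1/2}.$$

Deleting $s_l$ removes its own term. It may also move the neighbor distance of another instance $s_i$ from the $k$-th to the $(k+1)$-th. Let $W_i$ be the term of $s_i$, and let $\delta_i$ be the absolute change in it caused by such a move. Both are zero for instances of the other class.

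Each instance is affected by at most $k$ deletions. Conversely, each deletion affects at most $Ck$ instances, by Stone's argument [23]. Cover $\mathbb R^m$ by finitely many cones at $s_l$ of angular diameter below $\pi/3$. In each cone, the affected instance farthest from $s_l$ is nearer to every other affected instance there than to $s_l$. So each cone holds at most $k$ affected instances. Consequently,

$$\sum_l\xi_l^2\le C\sum_i(W_i^2+k^2\delta_i^2).$$

By (6) and (7), $W_i+k\delta_i\le Ch^{-\alpha}\chi(s_i)\Theta_i$, where

$$\Theta_i=T^{-\alpha}(1+T')^{d+1}\big(1+k\log(U'/U)+k\,1\{U'>u_0\}\big)$$

is formed from the order statistics for $s_i$. Since $k>8\alpha$, facts 1)–4) and Hölder's inequality give $E[\Theta_i^8\mid s_i]\le C$. Lemma 3, applied to $\Theta_i^2$ with $p=2$, yields $\|\sum_l\xi_l^2\|_2\le Ch^{-2\alpha}nh^d$. This proves the lemma. $\square$

*The regret.* Put $D=(L_1-L_0)/Z$. By (9) and Lemma 4,

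$$\big\|D-(f_1^{\alpha/d}-f_0^{\alpha/d})\big\|_4\le C\epsilon,\qquad \epsilon=h^2+(nh^d)^{-1/2}.$$

If $\alpha=2$, then $\Delta(J\rho_j^{2-\alpha})=\kappa$ for both classes. We may then take $\epsilon=h^\gamma+r^2+(nh^d)^{-1/2}$.

Write $g=f_1-f_0$. The difference $f_1^{\alpha/d}-f_0^{\alpha/d}$ has the sign of $g$ and size at least $c|g|$. Markov's inequality gives

$$\mathcal R\le C\int_\Omega|g|\min(1,\epsilon^4/g^4)\le C\epsilon^2 .\tag{11}$$

The last step applies (3) to the set $\{|g|\le\epsilon\}$ and to the sets $\{2^l\epsilon<|g|\le2^{l+1}\epsilon\}$ for $l\ge0$. This proves Theorem 1. $\square$

## APPENDIX B

**Proof of Theorem 2.**

*The densities.* For smooth $f_0,f_1$, equation (10) gives

$$ED=f_1^{\alpha/d}-f_0^{\alpha/d}+H_1B_2+H_2B_4+\frac{H_1}{\beta^2}B_*+O(h^6+r^2h).\tag{12}$$

Here $B_2,B_4,B_*$ are the differences between the two classes of the corresponding coefficients in (10). They are continuous in $v$.

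Fix an interior point $v_0$ of $\Omega$, and prescribe $f_0(v_0)=f_1(v_0)=1$. Put $\lambda=(\alpha-2)/d$. At $v_0$,

$$2B_2=\lambda(\Delta f_1-\Delta f_0)+\lambda(\lambda-1)\big(\|\nabla f_1\|^2-\|\nabla f_0\|^2\big),\qquad B_*=\frac{(\alpha-d)(\Delta f_1-\Delta f_0)}{2d(d+2)} .$$

Prescribe $\Delta f_1-\Delta f_0=\alpha-d$ at $v_0$. Then $B_*(v_0)>0$ unless $\alpha=d$, in which case $B_*$ vanishes identically. Choose unequal gradients, and complete the choice as follows.

1) If $\lambda\notin\{0,1\}$, choose the lengths of the gradients so that $B_2(v_0)>0$.
2) If $\lambda=1$, then $B_2(v_0)>0$ already.
3) If $\lambda=0$, then $B_2$ vanishes identically. Choose the fourth derivatives of $f_1$ so that $B_4(v_0)>0$.

Extend these data to positive smooth functions on $M$. By Sard's theorem, adding an arbitrarily small constant to $f_1$ makes zero a regular value of $g=f_1-f_0$. This preserves the strict inequalities. Finally, multiply both functions by one constant to obtain total mass one, which preserves the signs of $B_2,B_4,B_*$.

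The pair now belongs to $\mathcal F_4$ for some $C_0$. There is a neighborhood $N\subset\Omega$ of a regular zero of $g$ on which (12) gives

$$ED\ge f_1^{\alpha/d}-f_0^{\alpha/d}+c\,\eta,\qquad \eta=\begin{cases}h^2,&\alpha\ne2,\\ h^4+r^2,&\alpha=2,\ d\ge3.\end{cases}\tag{13}$$

For small $t$, the set $\{v\in N:-t\le g\le-t/2\}$ has volume at least $ct$. If class 1 is predicted with probability at least $c$ at every point of this set, then $\mathcal R\ge ct^2$. Put $\epsilon=(nh^d)^{-1/2}$. It remains to prove this property for some $t\asymp\max(\eta,\epsilon)$.

*Case $\eta\ge\epsilon$.* Take $t$ to be a small multiple of $\eta$. On the set above, $ED\ge c\eta$ by (13), and $\operatorname{Var}D\le C\eta^2$ by Lemma 4. Cantelli's inequality gives $P(D>0)\ge c$.

*Case $\epsilon>\eta$.* Fix $v\in N$ with $-\epsilon\le g(v)<0$. We construct a nearby distribution under which class 1 is usually predicted at $v$.

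First consider two functions $f,f'$, bounded above and below, with $|\log(f'/f)|\le\delta$ for a small $\delta$. Their quantile radii satisfy $q(y,ue^{-\delta})\le q'(y,u)\le q(y,ue^\delta)$. By (6) and (7), on $\{U\le u_0/2\}$ the integrands defining $\mu(f)$ and $\mu(f')$ differ by at most

$$C\delta h^{-\alpha}T^{-\alpha}(1+T)^{d+1}\chi(y).$$

Hence

$$|\mu(f')-\mu(f)|\le CZ(\delta+e^{-cn}).\tag{14}$$

Suppose in addition that $f=f'$ within distance $Ah$ of $v$, where $A\ge1$. The integrands then agree unless $\|v-y\|\ge Ah/2$ or $T\ge cA$. Integrating the same bound over these events gives

$$|\mu(f')-\mu(f)|\le CZ(\delta/A+e^{-cn}).\tag{15}$$

Now let $\delta=A'\epsilon$, with constants $A,A'$ to be chosen. Equation (9) with $\gamma=4$, together with $\eta<\epsilon$, gives

$$\mu((1+\delta)f_1)-\mu(f_0)\ge Z(c\delta-C\epsilon).$$

Let $f_1'$ equal $(1+\delta)f_1$ within distance $Ah$ of $v$, and $f_1$ elsewhere. Let $P'$ be the law of a sample from the pair $(f_0,f_1')$ after normalization. The normalizing factor is $1+O(\delta A^dh^d)$. By (14) and (15),

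$$E'D\ge c\delta-C\epsilon-C\delta/A-o(\delta).$$

Lemma 4 needs no smoothness, so $\operatorname{Var}'D\le C\epsilon^2$. These constants do not depend on $A$ or $A'$. Choosing first $A$ and then $A'$ large, Chebyshev's inequality gives $P'(D>0)\ge3/4$.

The chi-squared divergence for one labeled instance is $O(\delta^2A^dh^d)=O(1/n)$. Therefore $E(dP'/dP)^2\le C$. By the Cauchy–Schwarz inequality, $P(D>0)\ge9/(16C)$.

The two cases give $\mathcal R\ge c(\eta^2+\epsilon^2)$. Minimizing over $h$ and using $r\ge n^{-1/d}$ completes the proof. $\square$

## APPENDIX C

**Proof of Theorem 5.** Here $\alpha=2$ and $h=r$, so $nh^d=k$. Let $q_j(y)$ be the quantile radius of class $j$ at mass $k/n$. Define

$$\theta=\sqrt{q_0(v)q_1(v)}\asymp h,\qquad \bar\sigma_j(y)=\theta\,\frac{q_j(y)}{q_j(v)},\qquad \bar L_j=\sum_{s_i\in S_j}w(s_i,\bar\sigma_j(s_i)).$$

*Replacing the random widths.* Condition on $s_i$ and its class $j$. Each of the three distances in (4) lies between the quantile radii at the $(k-1)$-th and $k$-th order statistics of $n-1$ uniform variables. The three systems of order statistics may be dependent.

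Let $\Xi$ be the largest of the six resulting numbers $nU/k$ and their reciprocals. Let $F$ be the event that one of the six order statistics exceeds $u_0$. Since $k\to\infty$ and $k/n\to0$, every fixed moment of $\Xi$, of $\sqrt k\log\Xi$, and of $\sqrt k\,1_F$ is eventually bounded.

Outside $F$, equation (7) gives $|\log(\sigma_i/\bar\sigma_j(s_i))|\le C\log\Xi$. Whenever the three distances are finite, $\sigma_i/h$ lies between $c\,\Xi^{-2/d}$ and $C\Xi^{2/d}$. An infinite distance occurs only on $F$ and makes the term zero. Hence (6) gives

$$|w(s_i,\sigma_i)-w(s_i,\bar\sigma_j(s_i))|\le Ch^{-2}\chi(s_i)\,\Xi^8(\log\Xi+1_F).$$

Lemma 3 with $p=4$ yields $\|L_j-\bar L_j\|_4\le Ch^{-2}\sqrt k$. The sum $\bar L_j$ has independent terms bounded by $Ch^{-2}\chi(s_i)$, so its centered fourth moment obeys the same bound. Thus

$$\|L_j-E\bar L_j\|_4\le Ch^{-2}\sqrt k .\tag{16}$$

*The mean.* Put $a=(k/(n\omega))^{1/d}$ and $\tau_j=\theta/\rho_j(v)$. By (8), for $y$ in a fixed small neighborhood of $v$,

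$$\bar\sigma_j(y)=\tau_j\rho_j(y)\big\{1-a^2(b_j(y)-b_j(v))+O(h^\gamma)\big\}.$$

The rest of $M$ contributes an amount that is exponentially small in $h^{-2}$. By (6), replacing $\bar\sigma_j$ by $\tau_j\rho_j$ changes $\int f_jw$ by

$$-a^2\int f_j(y)\,(b_j(y)-b_j(v))\,\dot w(y,\tau_j\rho_j(y))\,dy+O(h^{d-2+\gamma}).\tag{17}$$

The function $b_j$ is bounded in $C^{\gamma-2}$. If $\gamma\le3$, this shows directly that (17) is $O(h^{d-2+\gamma})$.

If $3<\gamma\le4$, write $b_j(z)-b_j(0)=\nabla b_j(0)\cdot z+O(\|z\|^{\gamma-2})$ in the chart. The remainder obeys the same bound. In the linear term, freeze $f_j,\rho_j,J$ at zero. The frozen integrand is odd and integrates to zero, and freezing changes (17) by $O(h^{d+2})$. Thus (17) is $O(h^{d-2+\gamma})$ in both cases.

Lemma 1 with $\alpha=2$ and $\tau=\tau_j$ now gives

$$E\bar L_j=\Lambda\big\{f_j(v)\,(1+\theta^2\kappa/2)+O(h^\gamma)\big\},\qquad \Lambda=n(2\pi)^{d/2}\theta^{d-2}\asymp kh^{-2}.$$

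Both $\Lambda$ and $1+\theta^2\kappa/2$ are common to the two classes, and the latter tends to one. Together with (16), this gives

$$\big\|(L_1-L_0)/\Lambda-(1+\theta^2\kappa/2)(f_1-f_0)(v)\big\|_4\le C(h^\gamma+k^{-1/2})$$

uniformly for $v\in\Omega$. The argument of (11) completes the proof. $\square$
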